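# Approximated Perspective Reformulations: the Trade-off between Size and Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract** The Approximated Projected Perspective Reformulation and its successors strengthen a program with semi-continuous variables without changing its size or type. With dual information they recover the perspective bound at the root node. We determine what avoiding the perspective function can cost in the rest of the tree. We consider all formulations of the $n$ on/off blocks that consist of linear equations, convex polynomial inequalities of bounded degree, and inequalities in an arbitrary univariate convex function. Auxiliary continuous and binary variables are allowed, and the size $m$ counts inequalities and binaries. Suppose that the cost has positive curvature on some interval, the tolerance is $\varepsilon n$ with $\varepsilon\to0$, and $m=o(n\log(1/\varepsilon))$. Then branch-and-bound without cutting planes needs $2^{(1-o(1))n}$ leaves, under any branching on the binaries, on an instance that the perspective relaxation solves at the root. For polynomial formulations with polynomially many variables, a single instance with a polynomial perspective tree defeats all of them, so tailoring the block formulation to the instance does not help. For quadratic costs the threshold $n\log(1/\varepsilon)$ is tight. The main tool is a fooling-set bound for nonlinear constraints, which also extends the Ben-Tal–Nemirovski lower bound for the second-order cone beyond polyhedra.

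**Keywords** Mixed-Integer NonLinear Problems, Semi-continuous Variables, Perspective Reformulation, Extended Formulations, Branch-and-Bound

**Mathematics Subject Classification** 90C11 · 90C25 · 90C60

## 1 Introduction

Many convex Mixed-Integer NonLinear Programs (MINLP) consist of simple on/off activities tied together by side constraints. We write such a program as

$$\min\ h(x)+\textstyle\sum_{i=1}^n f(p_i) \tag{1}$$
$$p_{min}u_i\le p_i\le p_{max}u_i,\quad u_i\in\{0,1\}\qquad i=1,\dots,n \tag{2}$$
$$(p,u,x)\in\mathcal O. \tag{3}$$

The function $f$ is closed and convex on $[p_{min},p_{max}]$ and finite in its interior, with the convention $f(0)=0$. Each pair $(p_i,u_i)$ is a *block*. Taking the blocks identical only makes lower bounds stronger. The function $h$ and the set $\mathcal O$ absorb any fixed costs. They are convex, except that some components of $x$ may be binary.

The *Perspective Reformulation* (PR) replaces $f(p_i)$ with its convex envelope $u_if(p_i/u_i)$ [3,9]. Its continuous relaxation is strong, but solving it calls for a conic solver or for cut generation. Frangioni, Furini and Gentile [7] showed that much of this strength is available in a program of the original size and type. Their *Approximated Projected* PR (AP²R) uses the term

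$$f(p_i+(1-u_i)t_i)-(1-u_i)f(t_i) \tag{4}$$

for a suitable translation $t_i$. It matches the PR bound when $\mathcal O$ does not involve $u$. They close by asking how far such size-preserving reformulations can be carried.

At the root node the answer is favourable. Choosing $t_i$ from dual multipliers recovers the PR bound in the presence of linking constraints [8]. The lift-and-convexification method of Wu, Sun, Li and Zheng [17] does the same for quadratic programs. These reformulations are fixed before the search starts, however, and [17] observes that their bounds generally fall behind after branching. This leaves open whether a cleverer formulation of about the same size can stand in for the PR throughout the tree.

We show that in the worst case it cannot, within a large class of formulations. The class allows convex polynomial inequalities of bounded degree, arbitrary univariate convex functions, and auxiliary continuous and binary variables. It contains the reformulations of (1)–(3) given in [7,8,17], and all static piecewise-linear strengthenings. Assume that $f$ has positive curvature on an interval, and put $L=\log(1/\varepsilon)$ for a sufficiently small $\varepsilon$. All logarithms are binary.

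- Every formulation of the blocks of size $o(nL)$ needs $2^{(1-o(1))n}$ leaves to reach relative tolerance $\varepsilon$ on some instance that the PR solves at the root (Theorem 1).
- For polynomial formulations with at most $N$ variables, the instance can be chosen *before* the formulation. Its size and its PR tree are then polynomial in $N$ and $L$ (Theorem 2).
- For quadratic costs, size $O(nL)$ suffices to stay within $\varepsilon n$ of the PR at every node, after normalizing the blocks. Without auxiliary binaries, the best worst-case growth of the tree at size $m\ge10n$ is $2^{n-\Theta(m/L)}$, up to a factor 2 and until it reaches 1 (Theorems 1 and 3).

The lower bounds concern branch-and-bound without cutting planes. They apply to formulations that remain valid for the blocks whatever $\mathcal O$ is. Their constants are large, so they are asymptotic in $\varepsilon$. For quadratic reformulations in the original variables we also give an explicit exponential separation at the usual tolerance of 0.01% (Proposition 2).

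The closest earlier work is that of Ben-Tal and Nemirovski [2], who proved that *polyhedral* approximations of the second-order cone have size $\Theta(nL)$. Our upper bound is an adaptation of their construction. Their lower bound counts faces, so it does not apply to curved constraints, and it says nothing about trees. Exponential tree bounds such as those of [5,10] concern a given formulation. Bounds valid for all small mixed-integer formulations have been derived from large extension complexity [4], but here the convex hull is easy to approximate. We borrow the notion of a fooling set from linear extension complexity [6,18]. We also use the familiar fact that a convex region containing two solutions contains the segment between them [5,12].

Section 2 proves the fooling-set bound. Section 3 derives the bounds on trees and the matching construction. Section 4 treats the portfolio example, and Section 5 concludes.

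## 2 Fooling sets for nonlinear constraints

Fix a degree $D\ge2$. An inequality in the variables $w$ is *elementary* if it reads $g(a(w))\le b(w)$, where $a$ and $b$ are affine and $g$ is either

- a closed proper convex function of one variable, or
- a convex polynomial of degree at most $D$ in any number of variables.

Equivalently, an affine image $A(w)$ must lie in the epigraph of $g$. An *elementary system* consists of elementary inequalities and any number of linear equations.

Such a system can have infinitely many faces. We show that, seen from any one of its points, each inequality nevertheless behaves like a few linear ones. For a closed convex set $C$ and a constant $c\ge1$, the precise requirement is the following.

**Property 1** For every $z^0\in C$ there are functions $\Phi_1,\dots,\Phi_4:C\to[0,\infty)$ such that the following holds. Take any finite family of points of $C$. Let $\bar z$ be its mean and $\bar\Phi_l$ the mean of $\Phi_l$ over it. If $K\ge2$ and $z,z'\in C$ satisfy

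$$\Phi_l(z')\le\max\{K\Phi_l(z),\,K^{-2}\bar\Phi_l\}\qquad l=1,\dots,4, \tag{5}$$

then every affine function $\varphi$ that is nonnegative on $C$ satisfies

$$\varphi(z')\le cK^2\big(\varphi(z)+\varphi(z^0)\big)+cK^{-1}\varphi(\bar z). \tag{6}$$

In §2.1 and §2.2 we prove that both kinds of epigraph have Property 1, with a constant $c$ depending only on $D$. We first draw the consequence.

**Proposition 1** *Let $R$ be a projection of the solution set of an elementary system with $k$ inequalities. Let $o\in R$, $V>0$ and $0<\delta\le1/2$. Suppose that for each $s$ in a finite set $G$ we have a point $v_s\in R$ and an affine function $\ell_s$ such that*

1. *$\ell_s(o)=\ell_s(v_s)=0$;*
2. *$\ell_s\ge-\delta^3V$ on $R$;*
3. *$4c\delta V<\ell_s(v_r)\le V$ for all $r\in G\setminus\{s\}$.*

*Then $|G|\le2^{16k}$.*

*Proof* Write the inequalities as $A_j(w)\in C_j$ and put $K=1/\delta$. Fix solutions $w^0$ and $w^s$ that project to $o$ and $v_s$, and let $\bar w$ be the mean of the $w^s$. Apply Property 1 to each $C_j$ at the point $A_j(w^0)$. Evaluating the resulting functions at $A_j(w^s)$ gives $4k$ nonnegative functions of $s$.

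Let $\Phi$ be one of them, with mean $\bar\Phi$ over $G$. Define the label $\nu_\Phi(s)$ as the least integer $\nu\ge0$ with $\Phi(s)\le K^{\nu-2}\bar\Phi$. If $\bar\Phi=0$ all labels are 0. Otherwise, a label $\nu\ge3$ implies $\Phi(s)/\bar\Phi>2^{\nu-3}\ge\nu-2$. Hence $\nu_\Phi(s)\le2+\Phi(s)/\bar\Phi$ for all $s$, and the mean label is at most 3.

Draw $s$ uniformly from $G$. Gibbs' inequality against the distribution $2^{-\nu-1}$ shows that each label has entropy at most 4. The vector of all labels therefore has entropy at most $16k$. If $|G|>2^{16k}$, two distinct elements $r,s$ have the same vector.

A common label 0 gives $\Phi(r)\le K^{-2}\bar\Phi$, and a common positive label gives $\Phi(r)\le K\Phi(s)$. So (5) holds for every $j$, with $z=A_j(w^s)$ and $z'=A_j(w^r)$. Put $W=2cK^2+c/K-1\in(0,3cK^2]$ and

$$w=\frac{cK^2(w^s+w^0)+(c/K)\,\bar w-w^r}{W}.$$

This is an affine combination of solutions, so it satisfies the equations. By (6), every affine function that is nonnegative on $C_j$ is nonnegative at $A_j(w)$. Since $C_j$ is closed and convex, $A_j(w)\in C_j$. Thus $w$ is a solution. Evaluating $\ell_s$ at its projection gives

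$$-\delta^3V\le\frac{cV/K-\ell_s(v_r)}{W}.$$

Hence $\ell_s(v_r)\le c\delta V+3c\delta V$, which contradicts condition 3. □

The common point $o$ is essential. Without it, the tangent planes to the single inequality $\|p\|^2\le\tau$ would give arbitrarily large families as $\delta\to0$. In our application $o$ is the "off" state, at which all perspective cuts are tight.

### 2.1 The univariate case

Let $C$ be the epigraph of a closed proper convex function $g$ of one variable. Translate so that $z^0$ has abscissa 0. For $z=(\xi,\eta)\in C$ define

$$\Phi_1=\max\{\xi,0\},\qquad \Phi_2=\max\{-\xi,0\},\qquad \Phi_3=\eta-g(\xi),$$
$$\Phi_4=\sup_{0\le\theta\le1}\big[\theta g(\xi)+(1-\theta)g(0)-g(\theta\xi)\big].$$

Let $\varphi$ be affine and nonnegative on $C$. Its coefficient $\lambda$ of $\eta$ is nonnegative. The function $\psi(\xi)=\varphi(\xi,g(\xi))$ is convex and nonnegative on the domain of $g$. At every point of $C$ we have $\varphi=\psi(\xi)+\lambda\Phi_3$ and

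$$\lambda\Phi_4=\sup_{0\le\theta\le1}\big[\theta\psi(\xi)+(1-\theta)\psi(0)-\psi(\theta\xi)\big]\le\psi(\xi)+\psi(0). \tag{7}$$

Now take $z=(\xi,\eta)$ and $z'=(\xi',\eta')$ satisfying (5). Put $A=\varphi(z)+\varphi(z^0)$ and $B=\varphi(\bar z)$. For $l=3,4$ the relations above give $\lambda\Phi_l(z)\le A$ and $\lambda\bar\Phi_l\le A+B$. Hence

$$\lambda\Phi_l(z')\le KA+K^{-2}B\qquad l=3,4. \tag{8}$$

It remains to bound $\psi(\xi')$. If $\xi'=0$, it is at most $A$. By symmetry assume $\xi'>0$. Condition (5) for $l=1$ leaves three cases.

a. $\xi'=\theta\bar\Phi_1$ with $\theta\le K^{-2}$. Jensen's inequality gives $\psi(\bar\Phi_1)\le B+\psi(0)$. By convexity, $\psi(\xi')\le A+K^{-2}B$.

b. $\xi'\le\xi$. By convexity, $\psi(\xi')\le\max\{\psi(0),\psi(\xi)\}\le A$.

c. $\xi<\xi'\le K\xi$. Use the equality in (7) at $z'$ with $\theta=\xi/\xi'\ge1/K$. It gives $\theta\psi(\xi')\le\psi(\xi)+\lambda\Phi_4(z')$. By (8), $\psi(\xi')\le(K+K^2)A+K^{-1}B$.

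Adding (8) for $l=3$ gives $\varphi(z')\le3K^2A+2K^{-1}B$ in every case. So Property 1 holds with $c=3$.

### 2.2 The polynomial case

Let $C$ be the epigraph of a convex polynomial $g$ of degree at most $D$. After an affine change of coordinates, $z^0$ has abscissa 0, $g(0)=0$ and $\nabla g(0)=0$. In particular $g\ge0$.

Consider the univariate polynomials $\omega$ of degree at most $D$ with $\omega(0)=\omega'(0)=0$. They form a finite-dimensional space, on which all norms are equivalent. So there is $\kappa=\kappa(D)\ge1$ such that $|\omega(t)|\le\kappa t^2\max_{[0,1]}|\omega|$ for $|t|\le1$. The polynomial $\omega(t)=g(t\xi)$ is nonnegative and nondecreasing on $[0,1]$. Therefore

$$g(t\xi)\le\kappa t^2g(\xi)\qquad\text{for }|t|\le1.$$

Take $\Phi_1(\xi,\eta)=\eta$ and $\Phi_2=\Phi_3=\Phi_4=0$. Let $\varphi(\xi,\eta)=\beta+\pi^T\xi+\lambda\eta$ be nonnegative on $C$. Then $\lambda\ge0$ and $0\le\beta\le\varphi(z^0)$. For $(\xi,\eta)\in C$, evaluate $\varphi$ at $(t\xi,g(t\xi))$ with $t=\pm1/(2\kappa)$. This gives $|\pi^T\xi|\le2\kappa\beta+\lambda\eta/2$, and so

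$$\tfrac12\lambda\eta-2\kappa\beta\le\varphi(\xi,\eta)\le3\kappa\beta+\tfrac32\lambda\eta .$$

With $A$ and $B$ as in §2.1, the left inequality gives $\lambda\Phi_1(z)\le4\kappa A$ and $\lambda\bar\Phi_1\le4\kappa A+2B$. By (5), $\lambda\Phi_1(z')\le4\kappa KA+2K^{-2}B$. The right inequality then gives $\varphi(z')\le9\kappa K^2A+3K^{-1}B$. So $c=9\kappa$ works in both cases, and we fix this value.

### 2.3 The second-order cone

As a first application, nonlinear elementary inequalities improve on the polyhedral approximation of [2] by at most a constant factor.

**Corollary 1** *Let $R\subseteq\mathbb R^{n+1}$ be a projection of the solution set of an elementary system with $k$ inequalities, and suppose that*

$$\{(p,\tau):\|p\|\le\tau\le1\}\subseteq R\subseteq\{(p,\tau):\|p\|\le\tau+\varepsilon\}.$$

*If $n\ge2$ and $\varepsilon$ is below a threshold depending only on $D$, then $k\ge(n-1)L/112$.*

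*Proof* Put $V=2$, $\delta=(\varepsilon/2)^{1/3}$ and $\rho=4\sqrt{c\delta}$. Let $G$ be a maximal set of unit vectors at mutual distance greater than $\rho$. The balls of radius $\rho$ around $G$ cover the sphere. Their projections cover the unit ball of $\mathbb R^{n-1}$, so $|G|\ge\rho^{-(n-1)}$.

Take $o=0$, $v_s=(s,1)$ and $\ell_s=\tau-s^Tp$. Then $\ell_s(v_r)=\|r-s\|^2/2$, and Proposition 1 gives $16k\ge(n-1)\log(1/\rho)$. For small $\varepsilon$ we have $\rho\le\varepsilon^{1/7}$. □

## 3 Size and enumeration

The blocks define the mixed-integer set

$$X=\big\{(p,u,\tau):\ (2)\text{ holds},\ \tau\ge\textstyle\sum_if(p_i)\big\}.$$

A *formulation* is an elementary system in $(p,u,\tau)$ and auxiliary variables, in which $u$ and possibly some auxiliary variables are declared binary. We require that the system imply $p_{min}u\le p\le p_{max}u$ and $0\le u\le1$, and that its mixed-binary solutions project onto $X$.

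We write $y\in\{0,1\}^b$ for the vector of all its binaries, whose first $n$ components are $u$. We write $\mathcal Q$ for its solution set when integrality is dropped. If it has $k$ inequalities, its *size* is $k+b$. Continuous variables and equations are not counted. Both the ordinary formulation and AP²R have size $O(n)$.

An instance is solved by minimizing $h(x)+\tau$ over the formulation and (3). A *certificate* of the bound $\zeta$ is a finite family of convex sets in the space of all binary variables, including those in $x$. These sets are called *leaves* and must satisfy two conditions:

- they cover the binary parts of all feasible solutions;
- the continuous relaxation restricted to any leaf has value at least $\zeta$.

Certificates for the PR are defined in the same way. A completed branch-and-bound tree is a certificate, whether it branches on single variables or on general linear disjunctions of the binaries.

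From now on $n\ge4$, and $f$ is twice continuously differentiable with $f''>0$ on a closed interval $I\subset(p_{min},p_{max})$ of positive length. This covers the quadratic, power, exponential and Kleinrock costs of [7]. Put $\Delta(r,s)=f(r)-f(s)-f'(s)(r-s)$. There are constants $\mu,M>0$ such that

$$\mu(r-s)^2/|I|^2\le\Delta(r,s)\le M\qquad r,s\in I.$$

Let

$$\delta=(\sqrt\varepsilon/M)^{1/3},\qquad \sigma=\big\lfloor(\mu/(4c\delta M))^{1/2}\big\rfloor,$$

and let $S\subset I$ consist of $\sigma$ points with spacing $|I|/\sigma$. Note that $\sigma$ has order $\varepsilon^{-1/12}$. Let $H$ be the binary entropy function. We assume throughout that $\varepsilon\le\varepsilon_0(f,D)$, with $\varepsilon_0$ small enough that

$$\delta\le\tfrac12,\qquad\sqrt\varepsilon\le\tfrac12,\qquad L/13\le\log\sigma\le L,\qquad H(\sqrt\varepsilon)\le1/L .$$

For $s\in S^n$, define the sum of the perspective cuts at $s$ and its slack:

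$$\gamma_s(p,u)=\sum_i\big[f'(s_i)p_i+(f(s_i)-s_if'(s_i))u_i\big],\qquad \ell_s(p,u,\tau)=\tau-\gamma_s(p,u).$$

Let $P(s)$ be the instance with $h(x)=x$ and the single linking equation $x=n-\gamma_s(p,u)$. Its objective is $n+\ell_s$. The map

$$E_s(u)=\big((s_iu_i)_i,\ u,\ \textstyle\sum_iu_if(s_i)\big)$$

is linear in $u$, takes $\{0,1\}^n$ into $X$, and satisfies

$$\ell_s(E_r(u))=\textstyle\sum_iu_i\Delta(r_i,s_i). \tag{9}$$

Since $\sum_iu_if(p_i/u_i)\ge\gamma_s(p,u)$, the optimal value of $P(s)$ is $n$, and the PR proves it at the root. On these instances the additive tolerance $\varepsilon n$ is thus the relative tolerance $\varepsilon$.

Fix a formulation and two binary vectors $y^0,y^1$, with first components $u^0,u^1$. Let $R(y^0,y^1)$ be the projection onto $(p,u,\tau)$ of the points of $\mathcal Q$ whose $y$ lies on the segment $[y^0,y^1]$. Let

$$J(y^0,y^1)=\{i:\ u^0_i=0,\ u^1_i=1\}.$$

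We say that the pair *serves* $s$ if $R(y^0,y^1)$ contains $E_s(u^0)$ and $E_s(u^1)$, and $\ell_s\ge-\sqrt\varepsilon\,n$ on $R(y^0,y^1)$. Given a size bound $m$, put

$$d=208\,m/L .$$

We call $s$ *hard* for the formulation if no pair with $|J|\ge d$ serves it.

**Lemma 1** *For a formulation of size at most $m$, all but a fraction $2^{-n}$ of the vectors in $S^n$ are hard.*

*Proof* Fix a pair, write $J$ and $R$ for its two sets, and fix the components of $s$ outside $J$. Let $G$ be the set of vectors with these components that the pair serves. Identify the points of $S$ with consecutive integers. Choose a maximal subset $G'\subseteq G$ whose members have mutual squared distance greater than $n$ in these integer coordinates.

The number of points of $\mathbb Z^J$ with squared norm at most $n$ is at most $2^n(\sum_{a\in\mathbb Z}2^{-a^2})^n\le6^n$. Hence $|G|\le6^n|G'|$.

The segment is described by equations and two inequalities, so $R$ comes from an elementary system with $k+2$ inequalities. The point $o=E_s(u^0)$ is the same for all $s\in G$, because $u^0$ vanishes on $J$. Put $v_s=E_s(u^1)$ and $V=Mn$. Condition 1 of Proposition 1 follows from (9). Condition 2 holds because $\delta^3V=\sqrt\varepsilon\,n$. For distinct $r,s\in G'$, (9) gives

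$$V\ge\ell_s(v_r)=\sum_{i\in J}\Delta(r_i,s_i)>\mu n/\sigma^2\ge4c\delta V,$$

which is condition 3. Therefore $|G'|\le2^{16(k+2)}$.

So the pair serves at most a fraction $6^n2^{16(k+2)}\sigma^{-|J|}$ of $S^n$. There are $4^b$ pairs, and $\sigma^d\ge2^{16m}$. The fraction of vectors that are not hard is therefore at most

$$2^{2b+3n+16k+32-16m}\le2^{-n},$$

where we used $k+b\le m$ and $b\ge n\ge4$. □

**Theorem 1** *Let $\varepsilon\le\varepsilon_0(f,D)$. Consider a formulation of size at most $m$ and a vector $s$ that is hard for it. The PR solves $P(s)$ at the root. With the formulation, every certificate of the bound $(1-\varepsilon)n$ has at least*

*(a) $2^{(1-H(2d/n))n}$ leaves, if $d\le n/4$;*

*(b) $2^{n-2d}$ leaves, if there are no auxiliary binary variables.*

*In particular, by Lemma 1, size $o(nL)$ forces $2^{(1-o(1))n}$ leaves for all but a fraction $2^{-n}$ of the instances $P(s)$.*

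*Proof* (a) For each $u\in\{0,1\}^n$, extend $E_s(u)$ to a mixed-binary solution with binary part $y(u)$. Assign $u$ to a leaf containing $y(u)$. Suppose that $u$ and $u'$ are assigned to the same leaf. The leaf contains the segment $[y(u),y(u')]$, so both orderings of this pair serve $s$. Since $s$ is hard, $u$ and $u'$ differ in fewer than $2d$ components. Each leaf thus receives at most $\sum_{j\le2d}\binom nj\le2^{nH(2d/n)}$ vectors.

(b) Let $\mathcal U\neq\emptyset$ be the set of binary vectors in a leaf. Its mean $\bar u$ also lies in the leaf. Put $\rho=\sqrt\varepsilon$ and $J=\{i:\rho\le\bar u_i\le1-\rho\}$. Subadditivity of entropy gives

$$\log|\mathcal U|\le\textstyle\sum_iH(\bar u_i)\le|J|+nH(\rho). \tag{10}$$

Let $F$ be the face of $[0,1]^n$ obtained by rounding the components of $\bar u$ outside $J$ to the nearest integer. Take any $v=(p,u,\tau)$ in the projection of $\mathcal Q$ with $u\in F$. Then

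$$u'=\frac{\bar u-\rho u}{1-\rho}\in[0,1]^n .$$

For $i\in J$ this follows from $\rho\le\bar u_i\le1-\rho$. For the other components it follows from the rounding and $\rho\le1/2$.

By linearity of $E_s$ and convexity, the projection of $\mathcal Q$ contains $E_s(u')$. It therefore contains $\rho v+(1-\rho)E_s(u')$. The $u$-part of this point is $\bar u$, and $\ell_s$ takes the value $\rho\,\ell_s(v)$ there. The bound on the leaf gives $\ell_s(v)\ge-\varepsilon n/\rho=-\sqrt\varepsilon\,n$.

Hence the smallest and the largest vertex of $F$ form a pair that serves $s$, and so $|J|<d$. Also $nH(\rho)\le m/L\le d$. By (10), $|\mathcal U|\le2^{2d}$. □

### 3.1 Formulations tailored to the instance

Theorem 1 fixes the formulation first. This models AP²R, which does not look at $\mathcal O$. It does not model the methods of [8,17], which do. We now reverse the order of the quantifiers. A formulation is *polynomial* if all its inequalities are of the polynomial kind. This includes all convex quadratic formulations, with or without quadratic constraints.

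We use two standard facts.

- *Quantifier elimination* [14]. Consider a formula $\exists w\in\mathbb R^a\,\Psi(w,\theta)$ with $\theta\in\mathbb R^e$, where $\Psi$ is a Boolean combination of sign conditions on $P\ge2$ real polynomials of degree at most $\Lambda\ge2$. It is equivalent to a quantifier-free formula in $(P\Lambda)^{O(ae)}$ polynomials of degree $(P\Lambda)^{O(a)}$.
- *Sign patterns* [13,16]. A list of $P$ real polynomials of degree at most $\Lambda$ in $e$ variables takes at most $(O(P\Lambda))^e$ sign patterns.

The idea of finding a hard object by counting formulations is familiar from [15].

**Theorem 2** *Let $\varepsilon\le\varepsilon_0(f,D)$ and $N\ge m$. There is an instance with $n$ blocks, $T\le(NL)^{O(1)}$ further binary variables, $T+1$ linear linking constraints and optimal value $n$, with the following properties.*

1. *The PR proves optimality with $T$ leaves.*
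2. *The bounds (a) and (b) of Theorem 1 hold on this instance for every polynomial formulation of size at most $m$ with at most $N$ variables.*

*The exponent in the bound on $T$ depends only on $D$.*

*Proof* We first count the subsets of $S^n$ that occur as the set of hard vectors of such a formulation. Fix $b$ and $k$, for which there are at most $m^2$ choices. After removing redundant equations and padding, the system has $N$ variables and $N$ equations, with $p$, $y$ and $\tau$ in fixed positions. It is then specified by a coefficient vector $\theta$ of dimension $e=N^{O(1)}$.

For a given $s$ and a given pair, "the pair serves $s$" is a Boolean combination of three existential statements about $\theta$. Two of them say that $E_s(u^0)$ and $E_s(u^1)$ lie in $R(y^0,y^1)$. The third says that some point of this set has $\ell_s<-\sqrt\varepsilon\,n$. Each has at most $N+1$ quantified variables and $O(N)$ polynomials of degree at most $D+1$.

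Eliminate the quantifiers in all of these at most $3\cdot4^m\sigma^n$ statements. We obtain at most $\sigma^n2^{N^{O(1)}}$ polynomials in $\theta$, of degree at most $2^{N^{O(1)}}$, whose signs determine the set of hard vectors. By the bound on sign patterns, the number $Z$ of different hard sets satisfies $\log Z\le(NL)^{O(1)}$.

By Lemma 1, each hard set contains at least half of $S^n$. Draw $T=\lfloor\log Z\rfloor+1$ vectors independently and uniformly. The probability that some hard set is missed is at most $Z2^{-T}<1$. So there is a list $s^1,\dots,s^T$ containing a hard vector for every formulation under consideration.

The instance has a continuous variable $x_0$, binary variables $x_1,\dots,x_T$, the objective term $h(x)=x_0$, and the linking constraints

$$\sum_{j=1}^Tx_j=1,\qquad x_0\ge n-\gamma_{s^j}(p,u)-M'(1-x_j)\quad j=1,\dots,T.$$

Here $M'$ is at least twice the largest value of any $|\gamma_{s^j}|$ on the continuous relaxation of (2). Fixing $x_j=1$ then leaves $P(s^j)$. So the optimal value is $n$, and branching on $x_1,\dots,x_T$ gives a PR certificate with $T$ leaves.

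Now take any of the formulations, and choose $j$ such that $s^j$ is hard for it. Intersect the leaves of a certificate with the subspace on which $x_j=1$ and the other added binaries vanish. The result is a certificate for $P(s^j)$, to which Theorem 1 applies. □

The formulation in Theorem 2 may depend on the instance in any way, but it must be a formulation of $X$. Some such restriction is necessary, since the single inequality $x_0+\tau\ge n$ would close the gap. Also, $T$ has to grow with $m$, because adding the $T$ inequalities $\tau\ge\gamma_{s^j}$ reproduces the PR tree.

### 3.2 A matching construction

For quadratic costs the threshold is attained by translating repeatedly, with a reflection after each translation. The reflection device is that of [2,11], and a sawtooth version for the parabola appears in [1]. Keeping the last residual as a square makes the formulation exact at binary points.

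We take $f(p)=p^2$ on $[0,1]$. A block $ap^2+bp$ with $a>0$ reduces to this one, plus linear terms, through $p=p_{min}u+(p_{max}-p_{min})p'$. Its error is multiplied by $a(p_{max}-p_{min})^2$.

Drop the block index and fix an integer $k\ge0$. Put $q_0=p$ and impose

$$q_j\ge|q_{j-1}-2^{-j}u|\quad j=1,\dots,k,\qquad q_k\le2^{-k}u. \tag{11}$$

Replace $p^2$ with

$$\Gamma(q,u)=q_k^2+\sum_{j=1}^k\big(2^{1-j}q_{j-1}-4^{-j}u\big). \tag{12}$$

**Theorem 3** *Let $f(p)=p^2$ on $[0,1]$, let $0<\varepsilon<1$, and let $0\le e\le n$ be an integer. There is a convex quadratic formulation with no auxiliary binaries and of size at most $4n+1+e(L+1)$ with the following property. On every instance, a PR certificate of the bound $\zeta$ with $T$ leaves yields a certificate of $\zeta-\varepsilon n$ with at most $2^{n-e}T$ leaves.*

*Proof* For $u>0$ we have the identity

$$\frac{q_{j-1}^2}{u}=\frac{(q_{j-1}-2^{-j}u)^2}{u}+2^{1-j}q_{j-1}-4^{-j}u.$$

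Sum it over $j$ and use (11). This gives

$$\Gamma(q,u)\ \ge\ \frac{p^2}{u}-q_k^2\Big(\frac1u-1\Big)\ \ge\ \frac{p^2}{u}-4^{-k}u(1-u). \tag{13}$$

The choice $q_j=|q_{j-1}-2^{-j}u|$ satisfies $0\le q_j\le2^{-j}u$ by induction. It is therefore feasible, and it makes the first inequality in (13) tight. For $u=0$, (11) forces $q=0$. So the minimum of $\Gamma$ is $p^2$ whenever $u$ is binary, and the formulation is exact.

Take $k=\lceil L/2\rceil-1$. The loss in (13) is then at most $\varepsilon$, and (11) has $2k+1\le L+1$ inequalities. Apply (11)–(12) to $e$ of the blocks. The rest of the size comes from $n$ binaries, the $3n$ inequalities $0\le p\le u\le1$, and one quadratic inequality for $\tau$.

Finally, split each leaf of the PR certificate according to the values of the $n-e$ remaining variables $u_i$. On each piece those blocks are exact, and the others lose at most $\varepsilon n$ in total. □

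For $m\ge10n$ and $L\ge1$, Theorem 3 gives a formulation of size at most $m$ that multiplies the tree by at most $\max\{1,2^{n+1-m/(4L)}\}$. For $\varepsilon\le\varepsilon_0$, Theorem 1(b) shows that no formulation of that size with the same binaries guarantees a factor below $2^{n-416m/L}$. This is the trade-off announced in the introduction.

## 4 Mean-Variance portfolio problem

The experiments in [7] measure the effect of linking constraints by adding a cardinality bound to a portfolio model with buy-in thresholds. They report trees about an order of magnitude larger for AP²R than for the PR. We show that in this model the ratio can be exponential for every choice of translation, even with a diagonal covariance matrix.

Let $k\ge1$, $n=2k+1$, $\lambda=k/2+1$ and $a_0=(3k/4+1)/\lambda^2$. With binary $u_0,\dots,u_n$, consider

$$\begin{aligned}\min\ &a_0p_0^2+\textstyle\sum_{i=1}^np_i^2\\ &\textstyle\sum_{i=0}^np_i=k+1,\qquad\sum_{i=0}^nu_i\le k+1,\\ &\lambda u_0\le p_0\le(k+1)u_0,\qquad0\le p_i\le u_i\quad i=1,\dots,n.\end{aligned} \tag{14}$$

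A *quadratic reformulation* replaces the objective with a convex quadratic function of $(p,u)$ that agrees with it whenever $u$ is binary and the last line of (14) holds. This includes (4) for all translations, and the lift-and-convexification reformulation of [17, §3].

**Proposition 2** *The PR solves (14) with two leaves. Every quadratic reformulation needs at least*

$$2^{(1/2-12\sqrt\varepsilon)n}/(n+1)$$

*leaves to reach relative tolerance $\varepsilon$. This remains true if arbitrary linear inequalities in $(p,u)$, valid for the feasible set, are added.*

*Proof* By the Cauchy–Schwarz inequality, the PR bound for $u_0=0$ is at least $k+1$. This value is attained by holding any $k+1$ of the assets $1,\dots,n$ at level $\theta=1$.

For $u_0=1$, the PR objective is at least $a_0p_0^2+(k+1-p_0)^2/k$. This function is increasing for $p_0\ge\lambda$ and equals $k+1$ at $\lambda$. That value is attained by setting $p_0=\lambda$ and holding any $k$ of the other assets at level $\theta=1/2$.

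So the optimal value is $k+1$, and one branching proves it. Each of the two levels gives $\binom nk\ge2^n/(n+1)$ optimal solutions.

By [17, Theorem 2], a quadratic function that vanishes on all mixed-binary points of the blocks has the form $\sum_i[2t_ip_i(1-u_i)-\beta_iu_i(1-u_i)]$. A quadratic reformulation adds such a function to the objective. Convexity forces $\beta_i\ge t_i^2$ for $i\ge1$. At $p_i=\theta u_i$, the cost of block $i$ is therefore at most

$$\theta^2u_i-(\theta-t_i)^2u_i(1-u_i). \tag{15}$$

Each $t_i$ is at distance at least $1/4$ from one of the two levels. Choose $\theta$ so that $J=\{i\ge1:|\theta-t_i|\ge1/4\}$ has at least $n/2$ elements.

Let $\mathcal U\ne\emptyset$ be the set of optimal solutions of level $\theta$ in some leaf, and let $(\bar p,\bar u)$ be their mean. This point lies in the leaf and satisfies all valid inequalities. By (15), the bound on the leaf requires

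$$\sum_{i\in J}\bar u_i(1-\bar u_i)\le16\varepsilon(k+1)\le16\varepsilon n .$$

Jensen's inequality gives $H(a)\le2\log(\sqrt a+\sqrt{1-a})\le3\sqrt{a(1-a)}$. By subadditivity of entropy and the Cauchy–Schwarz inequality,

$$\log|\mathcal U|\le n-|J|+3\sqrt{16\varepsilon n^2}\le(1/2+12\sqrt\varepsilon)\,n .$$

Dividing the number of optimal solutions of level $\theta$ by this bound on $|\mathcal U|$ completes the proof. □

At the tolerance $\varepsilon=10^{-4}$ used in [7], the bound is $2^{0.38n}/(n+1)$.

## 5 Conclusions

A translation can reproduce the perspective bound at one node. No elementary formulation of linear size reproduces it throughout the tree as the tolerance tends to zero, and the loss can amount to almost complete enumeration. For quadratic costs, $\Theta(\log(1/\varepsilon))$ inequalities per block are necessary and sufficient to avoid this. Auxiliary binaries, convex polynomials of bounded degree and arbitrary univariate convex functions change the threshold by at most a constant factor. For polynomial formulations with polynomially many variables, the same holds for complete knowledge of the instance.

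The results do not limit methods that change the relaxation during the search, such as perspective cuts. Nor do they limit solvers that exploit symmetry, dominance or decomposition. It remains open whether Theorem 2 extends to arbitrary univariate functions, whether its instance can be made explicit, and what the correct constant in the threshold is.
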